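# A short correctness proof for the L-Band maximization algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Alamo, Muñoz de la Peña and Camacho gave an algorithm that maximizes a quadratic function on $\{-1,1\}^N$ when its symmetric matrix has band size $L$, $2\le L\le N$. This note proves its correctness from one commutation identity: appending a component does not affect the early rounds of a knockout tournament among binary vectors. It follows that the output is exactly the list left after $N-L+1$ rounds of the tournament among all $2^N$ vectors, so it contains a maximizer. The original bound of $O(N^22^L)$ operations, free of multiplications and divisions, is also proved.**

***Index Terms*— Binary quadratic programming; Band matrices; Viterbi algorithm; Min-max predictive control.**

## I. INTRODUCTION

Binary quadratic programming (BQP) asks for the best vertex of a hypercube under a quadratic objective. The problem is NP-hard, and a min-max predictive controller may have to solve it many times per sample. In [2] the control problem is approximated by one with a band matrix. For this case, Alamo, Muñoz de la Peña and Camacho [1] proposed an algorithm that alternately doubles and halves a list of $2^{L-1}$ vectors. Their main result [1, Property 4] is that the final list contains a maximizer.

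The tractability of such problems has a long history. The algorithm of [1] is a form of the Viterbi algorithm [12], [8], which Ungerboeck [11] applied to banded quadratic objectives. Other approaches include variable elimination [6], [5] and tensor networks [10].

The proof in [1] shows, by an exchange argument, that a prefix of some maximizer survives whenever only vectors with a common suffix are compared. The usual Viterbi proof shows instead that each survivor is optimal among the vectors with its suffix. However, the algorithm pairs vectors by position and never inspects a suffix. Both arguments therefore need two invariants, one for optimality and one linking positions to suffixes. In [1] the second occupies the appendix.

The proof in this note maintains neither invariant. It moves every halving past the later doublings, which turns the algorithm into exhaustive search. Relating a dynamic program to exhaustive search by algebraic laws is an established idea, found in the generalized distributive law [3] and in program calculation and fusion [4], [7], [9]. The locality of the cost increment, equation (3) below, is also standard [11]. The contribution here is the identity (5) for ordered lists, which settles optimality, enumeration and ties together. No cited result is used in the proof.

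Sections II and III fix the notation and the problem. Section IV contains the algorithm and its proof. An example follows in Section V, the operation count in Section VI and conclusions in Section VII.

## II. PRELIMINARY NOTATION

The $j$-th component of a vector $u$ is $u(j)$, and $[u,v]$ is the column vector formed by $u$ followed by $v$. A *list* is a finite ordered sequence of vectors of equal dimension with components in $\{-1,1\}$. For a list $X$, the list $[X,v]$ is obtained by appending $v$ to every entry.

## III. PROBLEM FORMULATION

Let $2\le L\le N$ and $q\in\mathbb R^N$. Let $M=\{m_{ij}\}$ be a real symmetric $N\times N$ matrix with $m_{ij}=0$ whenever $|i-j|\ge L$. The *L-Band problem* is to compute

$$\gamma^*=\max_{w\in\{-1,1\}^N}F(w),\qquad F(w)=w^TMw+q^Tw. \tag{1}$$

The *value* of a vector of dimension less than $N$ is defined by padding it with zeros:

$$F(u)=F([u,0,\dots,0]). \tag{2}$$

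For $1\le k\le N$, $u\in\{-1,1\}^{k-1}$ and $\beta=\pm1$, collecting the terms that contain the $k$-th component gives

$$F([u,\beta])-F(u)=m_{kk}+\beta\Big(q(k)+2\sum_{j=\max(1,\,k-L+1)}^{k-1}m_{jk}\,u(j)\Big). \tag{3}$$

The band structure is used only to restrict the range of this sum.

### A. Min-Max Model Predictive Control

For a linear system with additive disturbances and a convex quadratic cost, fix the state and the input sequence. Up to a constant, the cost is then a convex function $F(w)$ of the disturbance sequence. Its maximum on $\|w\|_\infty\le1$ is attained at a vertex, so a band matrix leads to (1); see [1], [2]. Convexity is not assumed below.

## IV. L-BAND MAXIMIZATION ALGORITHM

The algorithm is built from two operations on lists.

*Definition 1:* The *extension* $EX$ is the list $[X,1]$ followed by the list $[X,-1]$. Let $B_0$ contain only the empty vector, and put $B_k=EB_{k-1}$. Thus $B_k$ lists all of $\{-1,1\}^k$.

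*Definition 2:* Let $X=(x_0,\dots,x_{2n-1})$. One *round* produces the list $RX$ whose entry $i$, for $0\le i<n$, is $x_{2i}$ if $F(x_{2i})\ge F(x_{2i+1})$ and $x_{2i+1}$ otherwise.

*Algorithm 1* ([1, Algorithm 3]):

1) $C_{L-1}=B_{L-1}$.
2) For $k=L$ to $N$:

   a) $H_k=EC_{k-1}$.

   b) $C_k=RH_k$.

Steps 2(a) and 2(b) are those of [1], with the same order and tie rule. The initial list of [1] is in binary counting order, least significant digit first, with the digits $0,1$ written as $1,-1$. This is $B_{L-1}$, since each application of $E$ adds a new most significant digit.

*Property 1:* Under the assumptions of Section III,

$$C_k=R^{\,k-L+1}B_k,\qquad k=L-1,\dots,N. \tag{4}$$

In particular, every $C_k$ has $2^{L-1}$ entries, and

$$\gamma^*=\max_{w\in C_N}F(w).$$

*Proof:* Fix $L\le k\le N$ and put $r=k-L$. The list $B_{k-1}=E^{L-1}B_r$ is a succession of blocks $[B_r,s]$, with $s$ running through $B_{L-1}$. Each block has $2^r$ entries, so $R^r$ reduces it to one winner by comparisons inside the block. The list $EB_{k-1}$ consists of the same blocks, first with $1$ appended and then with $-1$ appended.

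The entries of a block differ only in their first $r$ components, and these do not occur on the right of (3). Appending $\beta$ therefore adds the same number to all their values, which changes no comparison. So we may append before or after choosing the winners:

$$R^rEB_{k-1}=ER^rB_{k-1}. \tag{5}$$

Now (4) holds for $k=L-1$ by step 1, and by induction

$$C_k=REC_{k-1}=RER^rB_{k-1}=R^{r+1}EB_{k-1}=R^{r+1}B_k .$$

A round halves the length of a list and preserves its largest value. This gives the remaining assertions. ■

The proof uses only the layout of the complete lists $B_k$, which does not depend on the data. Maximization enters only in its last step: (4) holds for any rule that decides a pair $(a,b)$ from the difference $F(a)-F(b)$, even a nontransitive one.

## V. EXAMPLE

Take the instance of [1], with $N=4$, $L=3$ and

$$M=\begin{bmatrix}6&1&-2&0\\1&6&1&-2\\-2&1&5&2\\0&-2&2&4\end{bmatrix},\qquad q=\begin{bmatrix}2\\-7\\8\\-1\end{bmatrix}.$$

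For $k=4$ we have $r=1$, so the blocks are pairs. The first row below gives the values on $B_3$, and the next two give those on $B_4=EB_3$. Winners are in bold.

| Block | $s=[1,1]$ | $s=[-1,1]$ | $s=[1,-1]$ | $s=[-1,-1]$ |
|---|---|---|---|---|
| $[B_1,s]$ | **20**, 20 | 26, **34** | **8**, −8 | **22**, 14 |
| with $1$ appended | **23**, 23 | 37, **45** | **3**, −13 | **25**, 17 |
| with $-1$ appended | **25**, 25 | 23, **31** | **21**, 5 | **27**, 19 |

Within a column the pairs differ by constants, so the same position wins each time. This is (5). The algorithm extends only the four winners of the first row, and so obtains the eight winners below them without forming their opponents. One more round leaves the values $45,25,31,27$. Hence $\gamma^*=45$, attained at $[-1,-1,1,1]$.

## VI. COMPUTATIONAL EFFICIENCY

As in [1], operations on scalars are counted at unit cost.

*Property 2:* Algorithm 1 yields $\gamma^*$ and a maximizer of (1) in $O(N^22^L)$ operations, none of which is a multiplication or a division.

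*Proof:* Store each vector with its value. Extension creates fewer than $2^L$ vectors in step 1, and $2^L$ vectors in each of the $N-L+1$ passes of step 2. Each takes $O(N)$ operations to copy. Its value follows from (3) in $O(L)$ additions and subtractions, because the factors $\pm1$ only select signs and the factor $2$ is an addition. Each round, and the final scan of $C_N$, takes at most $2^{L-1}$ comparisons and vector copies. ■

The usual implementation devices for the Viterbi algorithm lower this bound. Store each new vector as its last component and a pointer to its parent, so that no copying is needed. By (4), $C_{k-1}$ has one entry from each block $[B_{k-L},s]$, in order. The parenthesis in (3) is an affine function of $s$, and it can be tabulated on $B_{L-1}$, one component at a time, with $O(2^L)$ additions and subtractions. Each pass then costs $O(2^L)$, step 1 costs $O(L2^L)$, and reading out the maximizer costs $O(N)$. The total is $O(N2^L)$, the known order for this method.

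## VII. CONCLUSIONS

The L-Band algorithm computes the first $N-L+1$ rounds of an exhaustive knockout tournament. This follows from one commutation identity, and it proves the main result of [1] for the original algorithm under the original assumptions. The same identity describes every candidate list exactly, including its order and the outcome of ties.
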